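# Characterizing the Approximability of Non-monotone Submodular Maximization over the Bases of Every Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a non-negative submodular function over the bases of a matroid admits no constant approximation in general. The known guarantees depend on the fractional base packing number, and on $n$ elements they can be of order $1/n$. We determine the approximability of this problem for every individual matroid, up to a logarithmic factor. We define an explicit parameter $\rho$ of the matroid, give a polynomial time $\Omega(\rho)$-approximation algorithm, and prove that on the same matroid polynomially many value queries cannot beat $O(\rho\log(1/\rho))$. This yields an exact characterization of the classes of matroids that admit a constant approximation. It also shows that the optimal worst-case ratio is $\tilde\Theta(n^{-1/2})$, a bound that we extend to DR-submodular maximization over arbitrary convex sets. Our algorithms share a theme with those of Mualem, Tukan & Feldman: decomposing a constraint that is not down-closed so as to expose a down-closed part.

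## 1 Introduction

Many selection problems require a solution that is maximal, such as a spanning tree, one side of a bisection, or a committee with prescribed quotas. Such requirements are captured by the bases of a matroid. For a monotone submodular objective they cause no difficulty, since any independent set can be completed to a base without loss. For a non-monotone objective, the completion may destroy all the value.

Lee et al. [17] gave a $(1/6-\varepsilon)$-approximation for matroids with two disjoint bases, and noted that no constant approximation was known for arbitrary matroids. Vondrák [23] showed that none exists in the value oracle model. He related the problem to the fractional base packing number $\nu$, whose reciprocal is the minimum $\ell_\infty$ norm of a point in the base polytope. For $\nu\in(1,2]$ he obtained a $\frac12(1-1/\nu-o(1))$-approximation, and he constructed partition matroids on which $1-1/\nu$ cannot be beaten. Oveis Gharan & Vondrák [20] later sharpened the hardness bound.

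These results leave two basic questions open. First, *what is the best ratio for an arbitrary matroid?* The quantity $1-1/\nu$ can be of order $1/n$, whereas the hardness results are stated only for constant ratios. Second, *which matroids are hard?* The known hard instances are specific partition matroids, and they say nothing about other matroids with the same packing number.

A similar difficulty arises for continuous DR-submodular functions, where guarantees for general convex sets are also expressed through the minimum $\ell_\infty$ norm. Mualem, Tukan & Feldman [19] went beyond this parameter by writing the constraint as the sum of a general body and a down-closed body, and combining solutions for the two by a probabilistic sum. Their theorem gives nothing new for a base polytope. All of its points have the same coordinate sum, so the down-closed summand of a feasible point must be zero.

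**Our contribution.** We show that a different decomposition applies to every convex set if one uses *two* down-closed bodies, one added and one subtracted, and allows a constant factor loss. This leads to the following results.

- For every matroid $M$ we define a number $\rho=\rho(M,\ln n)$ using the principal partitions of $M$ and its dual. We give a polynomial time $\Omega(\rho)$-approximation (Theorem 4.1), and prove that polynomially many queries cannot beat $O(\rho\log(1/\rho))$ on $M$ (Theorem 5.1). Both results extend to larger query budgets.
- We characterize the classes of matroids that admit a constant approximation (Corollary 6.2). In each matroid of such a class, or in its dual, the ground set must be covered by $O(1)$ independent sets and one set that has only polynomially many independent subsets. This condition is also sufficient.
- Every matroid admits a polynomial time $\Omega(\sqrt{\log n/n})$-approximation, and some partition matroids admit nothing better than $O(\log^{3/2}n/\sqrt n)$ (Corollary 6.1).
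- For DR-submodular functions over an arbitrary solvable convex set we give an $\Omega(1/\sqrt n)$-approximation, which is again optimal up to logarithmic factors (Theorem 7.1).

The characterization in the second item is exact. In the other items a logarithmic gap remains.

### 1.1 Related work

**Down-closed constraints.** Measured Continuous Greedy [3, 14] gives an $e^{-1}$-approximation over down-closed convex sets. This was improved to $0.401$ by Buchbinder & Feldman [5], and recently to $2\sqrt3-3$ by Aggarwal & Du [1]. For matroid independence constraints, Feldman & Kuhnle [13] rule out ratios above $8/17$. Any constant ratio suffices for our purposes.

**Constraints that are not down-closed.** For a convex set whose minimum $\ell_\infty$ norm is $m$, Du [10] gave a $\frac14(1-m)$-approximation, and Mualem & Feldman [18] proved that this is optimal as a function of $m$. As a function of the dimension, it gives only order $1/n$, even for base polytopes. Exact cardinality constraints were studied in [6]. Chekuri et al. [7] recently considered monotone objectives over the common bases of two matroids.

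**Polynomial approximation factors.** Factors close to $\sqrt n$ are known for constrained submodular minimization and for approximating a submodular function everywhere, due to Svitkina & Fleischer [22] and Goemans et al. [16]. From [22] we borrow the idea of sampling until the sample has an unusually large overlap with the optimum. Our lists of candidate solutions resemble approximations of convex bodies by polytopes with few vertices [2]. Principal partitions have been used in algorithm design before, for example by Soto [21].

### 1.2 Paper organization

Section 2 fixes notation and defines $\rho$, and Section 3 outlines the proofs. The algorithm and the hardness result appear in Sections 4 and 5. Section 6 derives their implications for classes of matroids, and Section 7 treats general convex sets.

## 2 Preliminaries

Let $M$ be a matroid with rank function $r$ on a ground set $N$ of size $n\ge 2$, given by an independence oracle. Let $f\colon 2^N\to\mathbb R_{\ge0}$ be a submodular function given by a value oracle. We look for a base maximizing $f$, and denote an optimal base by $O$. Approximation ratios refer to the expected value of the output. For a vector $v$ and a set $S$, we write $v(S)=\sum_{i\in S}v_i$.

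We assume throughout that $M$ has no loops or coloops, since these can be deleted or contracted. The bases of the dual matroid $M^*$ are the complements of the bases of $M$. Hence, replacing $M$ with $M^*$ and $f(S)$ with $f(N\setminus S)$ gives an equivalent instance.

### 2.1 Known Results and Additional Notation

A continuously differentiable function $F\colon[0,1]^N\to\mathbb R$ is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. For twice differentiable $F$, this means that all entries of the Hessian are non-positive. Such a function is concave along non-negative directions, and its restriction to $\{0,1\}^N$ is submodular. The multilinear extension of a submodular set function is DR-submodular [4]. We call $F$ *$\beta$-smooth* if its gradient is $\beta$-Lipschitz.

The *probabilistic sum* of two vectors is defined by $(x\oplus y)_i=x_i+y_i-x_iy_i$. The next lemma is a form of the norm bound for this operation in [19, Section 2.1], which goes back to [5, 14].

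**Lemma 2.1.** *Let $G$ be non-negative and DR-submodular, let $\lambda\in[0,1]$, and let $x,y$ be points of the unit cube with $\lambda y\le x$. Then $G(x)\ge\lambda(1-\|x\|_\infty)\,G(y)$.*

*Proof.* Let $\mu=\|x\|_\infty$. The claim is trivial for $\mu\in\{0,1\}$. Otherwise, set $u_i=(x_i-\lambda y_i)/(1-\lambda y_i)\in[0,\mu]$. Then
$$x=(\lambda y)\oplus u=(1-\mu)\cdot\lambda y+\mu\cdot\big((\lambda y)\oplus(u/\mu)\big).$$
Concavity along non-negative directions and non-negativity give $G(x)\ge(1-\mu)G(\lambda y)\ge(1-\mu)\lambda G(y)$. ∎

We use two known algorithms.

**Lemma 2.2** (Chekuri, Vondrák & Zenklusen [8]). *Given a point $x$ in the base polytope of a matroid, one can sample in polynomial time a base $B$ such that:*

1. *$\Pr[i\in B]=x_i$ for all $i$.*
2. *$\mathbb E[f(B)]\ge F(x)$ for every submodular $f$ with multilinear extension $F$.*
3. *$\Pr[U\subseteq B]\le\prod_{i\in U}x_i$ and $\Pr[U\cap B=\emptyset]\le\prod_{i\in U}(1-x_i)$ for all $U\subseteq N$.*

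**Lemma 2.3** (Lee et al. [17]). *There is a polynomial time $1/5$-approximation algorithm for maximizing a non-negative submodular function over the independent sets of a matroid.*

### 2.2 The Parameter $\rho$

The *density vector* $d$ of $M$ is the point of minimum Euclidean norm in the base polytope. Fujishige [15] showed that its level sets are tight:
$$d(U)=r(U)\quad\text{whenever } U=\{i: d_i\le\theta\}\text{ for some }\theta. \tag{1}$$
These sets form the principal partition of $M$. Both $d$ and a representation of $d$ as a convex combination of at most $n$ bases can be computed in polynomial time [9, 15].

On the base polytope, $\|\mathbf 1-x\|_2^2-\|x\|_2^2$ is constant, so the density vector of $M^*$ is $\mathbf 1-d$. Applying (1) to the smallest non-empty level set shows that $d_i\ge1/n$ for all $i$, because there are no loops.

For $\eta\in(0,1/4]$, define
$$A=\{i: d_i\le\eta\},\qquad w_i=\begin{cases}\ln(e\eta/d_i)& i\in A,\\ 0& i\notin A,\end{cases}\qquad W=\sum_{i\in A}d_iw_i,\qquad J(\eta)=\eta W .$$
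We write $A^*,w^*,W^*,J^*(\eta)$ for the same objects in $M^*$. The sets $A$ and $A^*$ are disjoint.

**Definition 2.4.** For $L\ge\ln n$, let $\rho(M,L)$ be the largest $\eta\in\{\frac14,\frac18,\frac1{16},\dots\}$ such that $\min\{J(\eta),J^*(\eta)\}\le L$.

Here $L$ plays the role of the logarithm of the number of queries. Since $J(\eta)=0$ for $\eta<1/n$, we have $\rho(M,L)\ge1/(2n)$. Since $W$ and $W^*$ are non-decreasing in $\eta$, we also have
$$\rho(M,L)\le\rho(M,cL)\le2c\cdot\rho(M,L)\quad\text{for every }c\ge1 .$$
Thus, all polynomial budgets give the same parameter up to a constant factor.

**Lemma 2.5.** *We have $d(A)=r(A)\le W$, and $w(S)\le W$ for every independent set $S$.*

*Proof.* The first claim follows from (1) because $w_i\ge1$ on $A$. For $t\ge0$, the set $U_t=\{i:w_i>t\}$ is a level set of $d$. Hence
$$w(S)=\int_0^\infty|S\cap U_t|\,dt\le\int_0^\infty r(U_t)\,dt=\int_0^\infty d(U_t)\,dt=W.\qquad∎$$

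## 3 Our Technique

Fix a base $B_0$. Every other base is obtained from it by adding an independent set of $M$ and removing an independent set of $M^*$. Each of these two choices ranges over a down-closed family, and the difficulty is that they must fit together. We show that this requirement can be dropped at a constant cost. We extend each choice to a base of its own, and average the two bases with $B_0$. On each side, the result is a probabilistic sum of a constant fraction of the desired choice and a vector bounded away from $\mathbf 1$. This resembles the decomposition of [19].

After the decomposition, the objective is submodular in each choice when the other is fixed, but not in both together. We therefore try a short list of candidates for one choice, and optimize the other with a standard algorithm. The list is built without looking at $f$. Elements of density above $\eta$ are served by the vector $d$ itself. For the remaining elements, we run the greedy algorithm in a random order. The quantity $J(\eta)$ bounds the relative entropy needed to bias this order so that it captures an $\Omega(\eta)$ fraction of an unknown independent set.

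The same quantity governs the hardness result. A fixed query captures much more than its share of a random base with probability only $e^{-\Omega(J(\eta))}$. As in Vondrák's directed cut example [23], our objective rewards the product of two overlaps: the elements of a hidden base that are taken, and the elements outside it that are left out. We flatten this product wherever both overlaps are typical, in the spirit of [12, 22, 23]. The flattening slightly violates submodularity, and repairing it costs the factor $\log(1/\rho)$.

## 4 Maximization over Matroid Bases

This section proves the following theorem.

**Theorem 4.1.** *There is a randomized algorithm that, given $M$, $f$ and $L\ge\ln n$, runs in time $e^{O(L)}$ and outputs a base of expected value at least $2^{-17}\rho(M,L)\cdot f(O)$.*

For $L=\ln n$ the running time is polynomial. We have not optimized the constants.

### 4.1 A Two-Sided Decomposition

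We describe the decomposition for any non-empty compact convex set $K\subseteq[0,1]^N$ and any non-negative DR-submodular function $F$, since Section 7 needs this generality.

Fix an arbitrary point $c\in K$, and let $N^+=\{i:c_i\le1/2\}$ and $N^-=N\setminus N^+$. For $x\in[0,1]^N$, let $x^+$ be the restriction of $x$ to $N^+$, and let $x^-$ be the restriction of $\mathbf 1-x$ to $N^-$. Define two down-closed convex sets by
$$D^{+}=\{y\ge0: y\le x^{+}\text{ for some }x\in K\},\qquad D^{-}=\{z\ge0: z\le x^{-}\text{ for some }x\in K\}.$$
Define $\Phi$ by $\Phi(x^+,x^-)=F(x)$. Reflecting all the variables of a function preserves DR-submodularity, so $\Phi$ is DR-submodular in each of its two arguments when the other is fixed.

Every point of $K$ gives a pair in $D^+\times D^-$ of the same value. The next lemma is an approximate converse.

**Lemma 4.2.** *Let $p,q\in K$, $0\le y\le p^+$ and $0\le z\le q^-$. Then $x=c/2+p/4+q/4$ belongs to $K$, and $F(x)\ge\Phi(y,z)/256$.*

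*Proof.* Convexity gives $x\in K$. All entries of $c^+$ and $c^-$ are at most $1/2$, so all entries of $x^+$ and $x^-$ are at most $3/4$. Moreover, $x^+\ge y/4$ and $x^-\ge z/4$. Two applications of Lemma 2.1 give
$$\Phi(x^+,x^-)\ge\tfrac1{16}\Phi(y,x^-)\ge\tfrac1{256}\Phi(y,z).\qquad∎$$

### 4.2 From a List of Candidates to a Base

Let $\gamma\in(0,1]$. A random list of independent sets is *$\gamma$-capturing* if the following holds for every independent set $X$ and every $v\in\mathbb R_{\ge0}^X$: with probability at least $1/2$, some member $I$ of the list has $v(I\cap X)\ge\gamma\, v(X)$.

> **Algorithm 1: Two-Sided Completion**
>
> 1. Pick an arbitrary base $B_0$.
> 2. For every set $I$ in the given list:
>    - (a) Let $S$ be a uniformly random subset of $I\setminus B_0$.
>    - (b) Use Lemma 2.3 to find a set $R\subseteq B_0$, independent in $M^*$, that approximately maximizes $f(S\cup(B_0\setminus R))$.
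>    - (c) Find a base $B_1\supseteq S$ and a base $B_2$ disjoint from $R$.
>    - (d) Round $\frac12\mathbf 1_{B_0}+\frac14\mathbf 1_{B_1}+\frac14\mathbf 1_{B_2}$ using Lemma 2.2.
> 3. Return the best base produced in Step 2(d).

**Lemma 4.3.** *Given a $\gamma$-capturing list, Algorithm 1 spends polynomial time on each member and outputs a base of expected value at least $\gamma f(O)/10240$.*

*Proof.* The bound on the time is immediate. Let $X=O\setminus B_0$, and define $g(Y)=f(Y\cup(O\cap B_0))$ for $Y\subseteq N\setminus B_0$. Order $X$ arbitrarily. For $i\in X$, let $v_i$ be the positive part of the marginal value of $i$ under $g$ with respect to its predecessors. Then $f(O)=g(X)\le g(\emptyset)+v(X)$.

With probability at least $1/2$, the list contains a set $I$ with $v(I\cap X)\ge\gamma v(X)$. Condition on such a list, and consider the iteration of $I$. For $Y=\{i\in I\cap X:v_i>0\}$, submodularity gives
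$$g(Y)\ge g(\emptyset)+v(Y)\ge\gamma f(O).$$
Applying Lemma 2.1 to the multilinear extension of $g$, with $x=\frac12\mathbf 1_{I\setminus B_0}$, $y=\mathbf 1_Y$ and $\lambda=\frac12$, yields $\mathbb E[g(S)]\ge g(Y)/4$.

The objective in Step 2(b) is non-negative and submodular in $R$. The set $B_0\setminus O$ is feasible there, since it is disjoint from the base $O$, and its value is $g(S)$. Therefore,
$$\mathbb E[f(S\cup(B_0\setminus R))]\ge\gamma f(O)/20 .$$
Finally, apply Lemma 4.2 to the base polytope and the multilinear extension of $f$, with $c=\mathbf 1_{B_0}$, $p=\mathbf 1_{B_1}$ and $q=\mathbf 1_{B_2}$. Here $\Phi(\mathbf 1_S,\mathbf 1_R)=f(S\cup(B_0\setminus R))$. By Lemma 2.2, the rounded base has expected value at least $\gamma f(O)/5120$. Removing the conditioning loses a factor of at most $2$. ∎

### 4.3 Constructing the List

Fix $\eta\in(0,1/4]$ with $J(\eta)\le L$. When $A\ne\emptyset$, we use the following sampler.

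> **Algorithm 2: Density-Weighted Random Greedy**
>
> 1. Independently for every $i\in A$, draw a time $t_i$ uniformly from $[0,1/d_i]$.
> 2. Start with $I=\emptyset$, and scan $A$ by increasing time. Add each element to $I$ if this keeps $I$ independent.
> 3. Return $I$.

**Lemma 4.4.** *For every independent set $X\subseteq A$ and every $v\in\mathbb R_{\ge0}^X$, the output of Algorithm 2 obeys*
$$\Pr\big[v(I\cap X)\ge\tfrac\eta4 v(X)\big]\ge\tfrac18e^{-19L}.$$

*Proof.* We may assume $v(X)>0$. Let $k=r(A)=d(A)$. Name the elements of $X$ as $1,\dots,p$ so that $v_1\ge\dots\ge v_p$, and note that $p\le k$. Call $j\in X$ *early* if $t_j\le j/(2k)$, and let $T$ be the set of early elements. Element $j$ is early with probability $\pi_j=d_jj/(2k)<\eta$.

*A change of measure.* Let $\mathbb Q$ be the following distribution of independent times. The times outside $X$ keep their distribution. Each $j\in X$ is early with probability $\eta$, and the conditional distribution of $t_j$, given whether $j$ is early, is unchanged. Set $\ell_j=\ln(\eta/\pi_j)>0$. The density of $\mathbb Q$ with respect to the true distribution is
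$$\prod_{j\in T}\frac{\eta}{\pi_j}\prod_{j\in X\setminus T}\frac{1-\eta}{1-\pi_j}\le e^{\ell(T)}. \tag{2}$$
We have $\ell_j\le w_j+\ln(k/j)$ and $\sum_{j\le p}\ln(k/j)\le\ln(k^k/k!)\le k$. Lemma 2.5 thus gives $\ell(X)\le2W$. Together with $d_j\ge1/n$, this shows
$$\mathbb E_{\mathbb Q}[\ell(T)]\le2\eta W\le2L\qquad\text{and}\qquad\ell_j\le\ln(n^2)\le2L. \tag{3}$$

*The greedy scan under $\mathbb Q$.* For $q\in\{1,\dots,p\}$, define
$$X_q=\{1,\dots,q\},\qquad Z_q=\{i\in A\setminus X:t_i\le q/(2k)\},\qquad C_q=Z_q\cup(X\setminus X_q),$$
and let $\Delta_q=r((T\cap X_q)\cup C_q)-r(C_q)$.

Every element of $T\cap X_q$ is spanned by the elements of $I$ with time at most $q/(2k)$. All of these lie in $(I\cap X_q)\cup C_q$. Hence
$$\Delta_q\le\min\{|I\cap X_q|,\ |T\cap X_q|\}. \tag{4}$$
On the other hand, $r(X_q\cup C_q)\ge p$ and $r(C_q)\le|Z_q|+p-q$. So $X_q$ has a subset of size at least $q-|Z_q|$, determined by $Z_q$, that is independent in the contraction $M/C_q$. The number of early elements in this subset is at most $\Delta_q$. Since $T$ is independent of $Z_q$, and $\mathbb E_{\mathbb Q}|Z_q|\le d(A)\cdot q/(2k)=q/2$, we get
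$$\mathbb E_{\mathbb Q}[\Delta_q]\ge\eta q/2. \tag{5}$$
Let $V=\sum_{q=1}^p(v_q-v_{q+1})\Delta_q$, where $v_{p+1}=0$. By (4) and (5),
$$V\le\min\{v(I\cap X),v(T)\}\qquad\text{and}\qquad\mathbb E_{\mathbb Q}[V]\ge\eta\, v(X)/2 .$$

*Returning to the true distribution.* By (3), independence and Markov's inequality, every $j\in X$ obeys
$$\mathbb Q[\ell(T)>18L\mid j\in T]\le\mathbb Q[\ell(T\setminus\{j\})>16L]\le1/8 .$$
Thus, the outcomes with $\ell(T)>18L$ contribute at most $\eta v(X)/8$ to $\mathbb E_{\mathbb Q}[v(T)]$, and so also to $\mathbb E_{\mathbb Q}[V]$. The outcomes with $V<\eta v(X)/4$ contribute at most $\eta v(X)/4$ to $\mathbb E_{\mathbb Q}[V]$. Since $V\le v(X)$, the event
$$\mathcal E=\{V\ge\eta v(X)/4\ \text{ and }\ \ell(T)\le18L\}$$
has $\mathbb Q[\mathcal E]\ge\eta/8$. By (2), $\Pr[\mathcal E]\ge e^{-18L}\eta/8$. The lemma follows because $A\neq\emptyset$ implies $\eta\ge1/n\ge e^{-L}$. ∎

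We can now assemble the algorithm.

*Proof of Theorem 4.1.* For a given $\eta$, form a list from the bases in a convex decomposition of $d$. If $A\ne\emptyset$, add the outputs of $\lceil8e^{19L}\rceil$ independent runs of Algorithm 2.

We claim that this list is $(\eta/8)$-capturing whenever $J(\eta)\le L$. Fix $X$ and $v$. If $v(X\setminus A)\ge v(X)/2$, then $\sum_{i\in X}d_iv_i\ge\eta v(X)/2$, and some base in the decomposition captures at least this weight. Otherwise, $v(X\cap A)>v(X)/2$. Lemma 4.4, applied to $X\cap A$, shows that some run captures weight at least $\eta v(X)/8$ with probability at least $1-1/e$.

Run Algorithm 1 with this list for every power of two $\eta\in[\frac1{2n},\frac14]$, both on the given instance and on its dual, and return the best base of $M$ found. One of these runs has a $(\rho(M,L)/8)$-capturing list, so Lemma 4.3 gives the stated ratio. The running time is $e^{O(L)}$ because $n\le e^L$. ∎

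## 5 Hardness for Every Matroid

We now show that Theorem 4.1 is nearly optimal on each matroid separately.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $M$ be any matroid, $L\ge\ln n$ and $\rho=\rho(M,L)$. No randomized algorithm making at most $e^L$ value queries has an approximation ratio above $C\rho\ln(1/\rho)$ for maximizing non-negative submodular functions over the bases of $M$.*

*The same holds for maximizing non-negative DR-submodular functions over the base polytope of $M$ with value and gradient queries, even for $O(n^2)$-smooth functions whose optimum is at least $1$.*

The algorithm may know $M$ completely, use unlimited computation, and query infeasible points.

By the choice of $C$, we may assume $\rho\le2^{-7}$. Set $\eta=2\rho$ and $\kappa=6\eta<1/8$. Definition 2.4 gives $\eta W>L$ and $\eta W^*>L$. In particular, $A$ and $A^*$ are non-empty, and $\eta\ge1/n$.

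### 5.1 The Construction

Let $B$ be the random base obtained by applying Lemma 2.2 to $d$. We have $\mathbb E[w(B)]=W$, while $w(B)\le W$ by Lemma 2.5. Thus $w(B)=W$ for every $B$ in the support. Likewise, $w^*(N\setminus B)=W^*$.

For $x\in[0,1]^N$, define
$$a=\frac1W\sum_{i\in A\cap B}w_ix_i,\qquad\qquad \sigma=1+\frac1W\sum_{i\in A}w_ix_i,$$
$$a^*=\frac1{W^*}\sum_{i\in A^*\setminus B}w^*_i(1-x_i),\qquad \sigma^*=1+\frac1{W^*}\sum_{i\in A^*}w^*_i(1-x_i).$$
On the whole cube, $0\le a,a^*\le1\le\sigma,\sigma^*$. On the base polytope, Lemma 2.5 gives $\sigma,\sigma^*\le2$. Only $a$ and $a^*$ depend on $B$.

We need two auxiliary functions. Let $\xi$ have the symmetric triangular density on $[1/2,3/2]$. This density is continuous and at most $2$, and $\mathbb E[\xi]=1$. Let $H(t)=\mathbb E[\max\{\xi-t,0\}]$, so that $H''$ is the density of $\xi$. The first function is
$$h(a,\sigma)=\kappa\sigma\, H(t),\qquad\text{where } t=\frac a{\kappa\sigma}.$$
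It equals $\kappa\sigma-a$ when $t\le1/2$, and it vanishes when $t\ge3/2$. Moreover,
$$0\le h\le\kappa\sigma,\qquad\partial_ah=-\Pr[\xi>t]\in[-1,0],\qquad\partial_\sigma h=\kappa\,\mathbb E[\xi\cdot\mathbf 1_{\xi>t}]\in[0,\kappa]. \tag{6}$$

The second function is $g(\sigma)=\sigma\ln(1+\Lambda/\sigma)$, where $\Lambda=2/\kappa$. It is non-negative and increasing, and
$$g''(\sigma)=-\frac{\Lambda^2}{\sigma(\sigma+\Lambda)^2},\qquad\text{so}\qquad g''(\sigma)\le-\frac1{4\sigma}\ \text{ for }\sigma\le\Lambda. \tag{7}$$

Our instances are
$$G(x)=2\kappa\sigma\sigma^*+12\kappa\big(\sigma^*g(\sigma)+\sigma g(\sigma^*)\big)\qquad\text{and}\qquad F_B(x)=G(x)+\Psi(x),$$
where
$$\Psi(x)=(a-\kappa\sigma)(a^*-\kappa\sigma^*)-h(a,\sigma)\,h(a^*,\sigma^*).$$

**Lemma 5.2.** *The functions $G$ and $F_B$ are non-negative, DR-submodular and $O(n^2)$-smooth.*

*Proof.* Clearly $G\ge2\kappa\sigma\sigma^*$. By (6),
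$$\Psi\ge aa^*-\kappa\sigma a^*-\kappa\sigma^*a\ge-2\kappa\sigma\sigma^*,$$
so $F_B\ge0$. Both functions are twice continuously differentiable and depend only on the coordinates in $A\cup A^*$. We check their Hessian entries.

*Two coordinates $i,j\in A$, possibly equal.* Let $\alpha,\alpha'\in\{0,1\}$ indicate whether $i$ and $j$ belong to $B$. Divided by $w_iw_j/W^2$, the entry of $G$ is $12\kappa\sigma^*g''(\sigma)\le0$, and the entry of $\Psi$ is
$$-h(a^*,\sigma^*)\cdot\frac{H''(t)}{\kappa\sigma}\,(\alpha-\kappa t)(\alpha'-\kappa t). \tag{8}$$
This vanishes unless $t\in(1/2,3/2)$. In that range, $\sigma=a/(\kappa t)\le\Lambda$ and $tH''(t)\le3$. Also, $(\alpha-\kappa t)(\alpha'-\kappa t)\ge-\kappa t$ for all $\alpha,\alpha'\in\{0,1\}$. Hence (8) is at most $3\kappa\sigma^*/\sigma$. By (7), the entry of $G$ is at most $-3\kappa\sigma^*/\sigma$, so the sum is non-positive. Two coordinates in $A^*$ are handled symmetrically.

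*One coordinate $i\in A$ and one coordinate $j\in A^*$.* Let $\alpha$ indicate $i\in B$, and let $\alpha^*$ indicate $j\notin B$. We divide the entries by the negative number $-w_iw_j^*/(WW^*)$, and so must show that the results are non-negative. For $G$ we get
$$2\kappa+12\kappa\big(g'(\sigma)+g'(\sigma^*)\big)\ge2\kappa .$$
By (6), there are $b,b^*\in[0,1]$ and $s,s^*\in[0,\kappa]$ such that for $\Psi$ we get
$$(\alpha-\kappa)(\alpha^*-\kappa)-(\alpha b-s)(\alpha^*b^*-s^*)\ge(\alpha\alpha^*-2\kappa+\kappa^2)-(\alpha\alpha^*+\kappa^2)=-2\kappa .$$
Thus both $G$ and $F_B$ are DR-submodular.

Finally, singletons are independent in $M$ and $M^*$, so $w_i\le W$ and $w_i^*\le W^*$. This gives $\sigma,\sigma^*\le n+1$. The above expressions then show that every Hessian entry is $O(n)$ in absolute value, which implies the smoothness bound. ∎

The next lemma establishes the gap between the two functions.

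**Lemma 5.3.** *We have $F_B(\mathbf 1_B)\ge1$, while $G(x)\le100\kappa\ln(1+1/\kappa)$ for every $x$ in the base polytope.*

*Proof.* At $\mathbf 1_B$ we have $a=a^*=1$ and $\sigma=\sigma^*=2$. Then $t=1/(2\kappa)>3/2$, so $h$ vanishes and $F_B(\mathbf 1_B)\ge8\kappa+(1-2\kappa)^2\ge1$.

On the base polytope $\sigma,\sigma^*\le2$, so $G\le8\kappa+96\kappa\ln(1+1/\kappa)$. The claim follows because $\ln(1+1/\kappa)>2$. ∎

### 5.2 Indistinguishability

It remains to show that an algorithm is unlikely to notice the term $\Psi$.

**Lemma 5.4.** *For every fixed $x\in[0,1]^N$, with probability at least $1-2e^{-3L}$ we have $F_B(x)=G(x)$ and $\nabla F_B(x)=\nabla G(x)$.*

*Proof.* Write $e^{Wa}=\prod_{i\in A}\big(1+\mathbf 1_{i\in B}(e^{w_ix_i}-1)\big)$. The expansion of this product has non-negative coefficients, so Lemma 2.2 gives
$$\mathbb E[e^{Wa}]\le\prod_{i\in A}\big(1+d_i(e^{w_ix_i}-1)\big)\le\exp\Big(\sum_{i\in A}d_ie^{w_i}x_i\Big)\le e^{3\eta W(\sigma-1)} .$$
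The second inequality uses $e^{w_ix_i}-1\le x_ie^{w_i}$, and the third uses $d_ie^{w_i}=e\eta\le3\eta w_i$. By Markov's inequality,
$$\Pr[a>3\eta\sigma]\le e^{-3\eta W}\le e^{-3L}.$$
The same argument applied to $N\setminus B$ gives $\Pr[a^*>3\eta\sigma^*]\le e^{-3L}$.

If neither event occurs, then $a\le\kappa\sigma/2$ and $a^*\le\kappa\sigma^*/2$. At such a point, $h(a,\sigma)$ agrees with $\kappa\sigma-a$ in value and gradient, and likewise for the starred variables. Hence $\Psi(x)=0$ and $\nabla\Psi(x)=0$. ∎

*Proof of Theorem 5.1.* For the discrete problem we use the restrictions of $G$ and $F_B$ to $\{0,1\}^N$, and for the continuous problem we use the functions themselves. They are valid inputs by Lemma 5.2.

Fix the random bits of the algorithm, and run it on $G$. Its queries and its output form a collection of at most $e^L+1$ points that do not depend on $B$. By Lemma 5.4, the functions $F_B$ and $G$ agree in value and gradient at all these points, except with probability at most
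$$2(e^L+1)e^{-3L}\le 3/n^2\le\eta .$$
When they agree, the algorithm produces the same output on $F_B$. By Lemma 5.3, the ratio between the value of this output and the optimum of $F_B$ is then at most $100\kappa\ln(1+1/\kappa)$. In the remaining case the ratio is at most $1$. Its expectation over $B$ is therefore at most
$$100\kappa\ln(1+1/\kappa)+\eta=O(\rho\ln(1/\rho)).$$
The same bound holds after averaging over the random bits, and thus it holds for some fixed $B$. ∎

## 6 Implications for Classes of Matroids

We now answer the two questions from the introduction, starting with the worst case.

**Corollary 6.1.** *Let $k=\min\{r(N),n-r(N)\}$. There is a polynomial time algorithm with approximation ratio*
$$\Omega\big(\min\{1,\sqrt{\log n/k}\}\big),$$
*and in particular $\Omega(\sqrt{\log n/n})$, for every matroid. For every constant $c\ge1$ and every large enough even $n$, there is a partition matroid on which $n^c$ queries cannot beat $O(\log^{3/2}n/\sqrt n)$.*

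*Proof.* Since $\ln(ez)\le z$, we have $J(\eta)\le\eta^2|A|$ and $J^*(\eta)\le\eta^2|A^*|$. Furthermore, $\frac34|A|\le\sum_i(1-d_i)=n-r(N)$, and similarly $\frac34|A^*|\le r(N)$. So $\min\{J(\eta),J^*(\eta)\}\le\frac43\eta^2k$, which implies
$$\rho(M,L)\ge\tfrac14\min\{1,\sqrt{L/k}\}.$$
The first claim now follows from Theorem 4.1 with $L=\ln n$.

For the second claim, let $L=c\ln n$ and $q=\lceil\sqrt{nL}\rceil$. Split $N$ into two halves. The bases are the sets that contain exactly $q$ elements of the first half and miss exactly $q$ elements of the second. The density vector equals $2q/n$ on the first half and $1-2q/n$ on the second. For $\eta\ge2q/n$, both $J(\eta)$ and $J^*(\eta)$ are at least $\eta q>L$. Hence $\rho(M,L)<2q/n$, and Theorem 5.1 applies. ∎

For constant ratios, the logarithmic gap between Theorems 4.1 and 5.1 does not matter, and we get an exact statement.

**Corollary 6.2.** *For any class $\mathcal C$ of matroids, the following are equivalent.*

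1. *Some polynomial time algorithm has a constant approximation ratio on $\mathcal C$.*
2. *Some algorithm making polynomially many value queries has a constant approximation ratio on $\mathcal C$.*
3. *There is a constant $k$ such that, for every $M\in\mathcal C$, at least one of $M$ and $M^*$ has the following property: its ground set is the union of $k$ independent sets and one set with at most $n^k$ independent subsets.*

*Proof.* Clearly, (1) implies (2).

Assume (2), with at most $n^c$ queries for some $c\ge1$. By Theorem 5.1, $\eta=\rho(M,c\ln n)$ is bounded below by a positive constant on $\mathcal C$. Passing to the dual if necessary, we have $J(\eta)\le c\ln n$, so $W=O(\log n)$.

Every $U\subseteq N\setminus A$ obeys $\eta|U|\le d(U)\le r(U)$. By Edmonds' covering theorem [11], $N\setminus A$ is therefore the union of $\lceil1/\eta\rceil$ independent sets. By Lemma 2.5, the number of independent subsets of $A$ is at most
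$$\sum_{S\subseteq A}e^{W-w(S)}=e^W\prod_{i\in A}\Big(1+\frac{d_i}{e\eta}\Big)\le e^{W+W/\eta}=n^{O(1)}.$$
This proves (3).

Finally, assume (3), and again pass to the dual if necessary. The $k$ independent sets, together with all independent subsets of the last set, form a $\frac1{k+1}$-capturing list. This list can be found without value queries, although perhaps not efficiently. Lemma 4.3 thus gives an $\Omega(1/k)$-approximation with at most $n^c$ queries, where $c\ge1$ depends only on $k$. Theorem 5.1 then forces $\rho(M,c\ln n)$ to be bounded below by a positive constant depending only on $k$. Theorem 4.1 now gives (1). ∎

## 7 Maximization over General Convex Sets

The decomposition of Section 4.1 also gives a guarantee for convex sets that does not depend on their minimum $\ell_\infty$ norm. A convex set is *solvable* if linear functions can be maximized over it efficiently.

**Theorem 7.1.** *Let $K\subseteq[0,1]^n$ be a non-empty, compact and solvable convex set, and let $F$ be a non-negative $\beta$-smooth DR-submodular function given by value and gradient oracles. For every $\varepsilon\in(0,1)$, one can find in time $\mathrm{poly}(n,1/\varepsilon)$ a point $x\in K$ with*
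$$F(x)\ge\Omega(1/\sqrt n)\cdot\max_{o\in K}F(o)-O(\varepsilon\beta n).$$

Theorem 5.1, applied to the matroid in Corollary 6.1, shows that this ratio is optimal up to a factor of $O(\log^{3/2}n)$.

We begin by constructing a list of candidates. For each $i$, let $p^{(i)}\in K$ maximize the $i$-th coordinate, and let $U=\{i:p^{(i)}_i>0\}$. One more candidate replaces the density vector. It is found by the standard device of approximately maximizing the product of the coordinates.

**Lemma 7.2.** *Using $O(n\log n)$ linear optimizations over $K$, one can find a point $p^{(0)}\in K$, positive on $U$, such that $\sum_{i\in U}x_i/p^{(0)}_i\le2n$ for all $x\in K$.*

*Proof.* Start with $p=\frac1n\sum_{i=1}^np^{(i)}$. While some $x\in K$ has $\sum_{i\in U}x_i/p_i>2n$, replace $p$ with $(1-\frac1{4n})p+\frac1{4n}x$. Such a step multiplies $\prod_{i\in U}p_i$ by at least
$$\Big(1-\frac1{4n}\Big)^n\Big(1+\frac1{4n}\sum_{i\in U}\frac{x_i}{p_i}\Big)\ge\frac34\cdot\frac32=\frac98 .$$
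Initially $p_i\ge p^{(i)}_i/n$, and always $p_i\le p_i^{(i)}$. So the product can grow by a factor of at most $n^n$, and the process stops after $O(n\log n)$ steps. ∎

Fix $c\in K$ and an optimal point $o$, and use the notation of Section 4.1.

**Lemma 7.3.** *Some $p\in\{p^{(0)},\dots,p^{(n)}\}$ obeys $\Phi(p^+/2,o^-)\ge F(o)/(8\sqrt{2n})$.*

*Proof.* Let $\tau=\sqrt{2n}$ and $G(y)=\Phi(y,o^-)$. By Lemma 7.2, the set $Q=\{i\in N^+:o_i>\tau p^{(0)}_i\}$ has at most $\tau$ elements. Write $o^+=y^0+\sum_{i\in Q}o_ie_i$, where $y^0$ vanishes on $Q$ and $e_i$ is the $i$-th unit vector. A non-negative DR-submodular function is subadditive, and concavity gives $G(y^0)\le\tau G(y^0/\tau)$. Thus
$$F(o)=G(o^+)\le\tau\, G(y^0/\tau)+\sum_{i\in Q}G(o_ie_i).$$
So one of the vectors $y^0/\tau$ and $o_ie_i$, for $i\in Q$, has value at least $F(o)/(2\tau)$ under $G$. Each of these vectors is dominated by $p^+$ for some candidate $p$. By Lemma 2.1, moving from this vector to $p^+/2$ loses a factor of at most $4$. ∎

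*Proof of Theorem 7.1.* We may assume that $\varepsilon$ is below a small absolute constant. We use Measured Continuous Greedy [3, 14], in the form given by the down-closed case of [19, Section 4.2]. For a non-negative $\beta$-smooth DR-submodular function $G$ and a down-closed convex set $D\subseteq[0,1]^n$, it performs $O(1/\varepsilon)$ linear optimizations over $D$. It returns a point $z\ge0$, dominated by the average of their solutions, such that
$$G(z)\ge(e^{-1}-O(\varepsilon))\max_D G-O(\varepsilon\beta n).$$

To maximize a linear function over $D^-$, replace its negative coefficients by zero, and maximize the resulting function of $x^-$ over $x\in K$. Then zero out the coordinates of $x^-$ whose coefficients were negative. Averaging the points $x$ obtained during a run of Measured Continuous Greedy gives a point $q\in K$ with $z\le q^-$.

For each candidate $p$, run this algorithm on $G(z)=\Phi(p^+/2,z)$ over $D^-$, and form the point $c/2+p/4+q/4$. Return the best of these $n+1$ points. Since $o^-\in D^-$, Lemmata 7.3 and 4.2 show that its value is at least
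$$\frac{e^{-1}-O(\varepsilon)}{2048\sqrt{2n}}\cdot F(o)-O(\varepsilon\beta n).\qquad∎$$

## 8 Conclusion

Up to a constant factor, every convex constraint can be replaced by two down-closed constraints, one on what is added and one on what is removed. For matroid bases, this led to a single parameter that determines the approximability of each matroid up to a logarithmic factor, and to an exact description of the classes that admit a constant approximation. We leave open where the optimal ratio lies between $\rho$ and $\rho\log(1/\rho)$, and whether general convex sets have a similar instance-by-instance characterization.
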